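# Empirical Bregman-Wasserstein divergence: a volume law and the exact error of empirical optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an empirical distribution lies from its population in Bregman-Wasserstein divergence. In dimension $d\ge5$, consider any closed convex generator and any distribution whose primal and dual coordinates have a finite moment of order greater than $2d/(d-2)$. We show that the divergence, multiplied by $n^{2/d}$, converges to a universal constant times $\int\rho^{1-2/d}\,d\mathrm{vol}$, where $\rho$ is the density with respect to the volume of the Hessian metric. Taking the generator to be a Brenier potential, we obtain the exact leading error of the plug-in estimator of the squared $2$-Wasserstein distance between any two distributions with such moments. In dimensions three and four we prove the volume law when the primal density is bounded above and below on a bounded connected Lipschitz domain and the mirror map is Lipschitz there. In dimension four this yields a Gaussian limit with a shifted mean.

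## 1. Introduction

Divergences defined by optimal transport are usually computed from samples. The resulting error matters:

1. when the divergence serves as a training loss;
2. when one chooses the radius of an ambiguity set [14];
3. when the distance between two populations is itself the quantity to be estimated.

The basic example is the plug-in estimator $\mathscr W_2^2(\mu_n,\nu_n)$ of $\mathscr W_2^2(\mu,\nu)$. For compactly supported distributions on $\mathbb R^d$, $d\ge5$, its error is $O(n^{-2/d})$ [6, 21]. To our knowledge, its leading term has not been identified for general $\mu\ne\nu$. Even for $\mu=\nu$, the upper and lower bounds of [4, 9] for non-uniform densities involve two different constants.

We approach this problem through the Bregman-Wasserstein geometry of Kainth, Rankin and Wong [19]. In mixed primal and dual coordinates, their divergence equals $\frac12\mathscr W_2^2$ up to linear terms. If the generator is a Brenier potential for $(\mu,\nu)$, this identity expresses the plug-in error as a centered linear statistic plus an empirical Bregman-Wasserstein divergence. Brenier potentials need not be smooth or strictly convex, so we must allow arbitrary generators.

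Let $\Omega:\mathbb R^d\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Its *Bregman manifold* is
$$\mathcal M=\{p=(x_p,y_p):y_p\in\partial\Omega(x_p)\}.$$
For $p,q\in\mathcal M$ and $\gamma,\gamma'\in\mathcal P(\mathcal M)$, set
$$\mathbf B(p,q)=\Omega(x_p)+\Omega^*(y_q)-x_p\cdot y_q,\qquad \mathscr B(\gamma,\gamma')=\inf_{\pi\in\Pi(\gamma,\gamma')}\int\mathbf B\,d\pi .$$
The laws of $x$ and $y$ under $\gamma$ are denoted $\gamma^{\mathcal X}$ and $\gamma^{\mathcal Y}$. Let $\mathrm{vol}$ be the lift to $\mathcal M$ of the measure $\sqrt{\det D^2\Omega}\,dx$ on the interior of $\operatorname{dom}\Omega$, where $D^2\Omega$ is the Alexandrov Hessian. For a regular generator, this is the Riemannian volume of the Hessian metric.

Throughout, $\gamma_n$ and $\gamma'_{n'}$ are empirical measures of two independent i.i.d. samples from $\gamma$, and
$$n\le n'\le\infty,\qquad n\to\infty,\qquad n/n'\to\theta\in[0,1].$$
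The convention $\gamma'_\infty=\gamma$ covers the one-sample problem. We use either of the following assumptions.

**(A)** $d\ge5$, and $\int(|x|+|y|)^\kappa\,d\gamma<\infty$ for some $\kappa>2d/(d-2)$.

**(B)** $d\ge3$; $\gamma^{\mathcal X}$ is carried by a bounded connected Lipschitz domain $U$, on which it has a density bounded above and away from zero; and $\gamma$ is carried by the graph of a Lipschitz map $x\mapsto y$.

**Theorem 1.1 (Volume law).** *There is a constant $\beta=\beta_d(\theta)\in(0,\infty)$ with the following property. Suppose $\gamma\in\mathcal P(\mathcal M)$ satisfies (A) or (B), and let $\rho$ be the density of its absolutely continuous part with respect to $\mathrm{vol}$. Then*
$$n^{2/d}\,\mathscr B(\gamma_n,\gamma'_{n'})\longrightarrow\frac\beta2\int_{\mathcal M}\rho^{1-2/d}\,d\mathrm{vol}<\infty\qquad\text{in }L^1 .$$
*The same holds with the two arguments of $\mathscr B$ interchanged.*

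Taking $\Omega=\frac12|x|^2$ shows that $\beta$ is the quadratic matching constant of the uniform distribution on the unit cube.

For $\mu\in\mathcal P(\mathbb R^d)$, let $f(x)=\lim_{\varepsilon\downarrow0}\mu(B(x,\varepsilon))/|B(x,\varepsilon)|$. This equals the density of the absolutely continuous part Lebesgue-a.e., and equals $+\infty$ a.e. for the singular part. Define $g$ likewise from $\nu$. Given a $\mathscr W_2$-optimal coupling $\gamma$ of $(\mu,\nu)$, put
$$A(\mu,\nu)=\int\big(f(x)g(y)\big)^{-1/d}\,d\gamma(x,y).$$
Choose $\Omega$ with $\gamma(\mathcal M)=1$, as is possible by Kantorovich duality. Let $\varphi=|x|^2-2\Omega$ and $\psi=|y|^2-2\Omega^*$ be the Kantorovich potentials.

**Theorem 1.2 (Error of empirical optimal transport).** *Let $\mu_n,\nu_{n'}$ be independent empirical measures of $\mu,\nu$, and set $\Delta_n=\mathscr W_2^2(\mu_n,\nu_{n'})-\mathscr W_2^2(\mu,\nu)$.*

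*(i) If $d\ge5$ and $\mu,\nu$ have finite moments of some order greater than $2d/(d-2)$, then*
$$n^{2/d}\Delta_n\longrightarrow\beta A(\mu,\nu)\qquad\text{in }L^1 .$$

*(ii) If $d\in\{3,4\}$ and $\gamma$ satisfies (B), possibly after exchanging $x$ and $y$, then*
$$\Delta_n=\int\varphi\,d(\mu_n-\mu)+\int\psi\,d(\nu_{n'}-\nu)+\big(\beta A(\mu,\nu)+o_{L^1}(1)\big)n^{-2/d}.\tag{1.1}$$
*In particular, for $d=4$,*
$$\sqrt n\,\Delta_n\Longrightarrow\mathcal N\big(\beta A(\mu,\nu),\ \operatorname{Var}_\mu\varphi+\theta\operatorname{Var}_\nu\psi\big).$$

Part (i) allows singular parts, disconnected supports, discontinuous transport maps and non-unique optimal couplings. In dimensions three and four some further hypothesis is necessary (Remark 5.2).

### 1.1. Outline

In Section 2 we use the coordinate $z=x+y$, in which every Bregman divergence is bounded by a squared distance and is approximately quadratic near almost every point. In Section 3 we study a constant metric and a constant density. We show that a local lower bound and a local upper bound have the same limit, namely the cost of an optimal stationary coupling. In Section 4 we prove Theorem 1.1 by blowing up at the scale $n^{-1/d}$. Section 5 contains the proof of Theorem 1.2, a bias correction and examples. Section 6 lists open questions.

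### 1.2. Related literature

The reduction of Bregman transport to quadratic transport appears in [5, 14] and [19, Section 2.2]. Bregman divergences of smooth, strongly convex Brenier potentials were used in [20] to bound plug-in errors up to constants. Upper bounds for general distributions are proved in [6, 21], and [18] shows that the rate adapts to the simpler of the two distributions. Central limit theorems centered at the expectation hold in every dimension [8]. Those of [17], centered at the population value, cover the quadratic cost for $d\le3$.

The case $\mu=\nu$ is the random matching problem [1]. Existence of the constant for the cube is proved in [4, 9] for $d\ge5$ and in [12] for $d\ge3$. For non-uniform densities, the equality of the upper and lower constants was left open in [4, 9], and two such constants still appear in [7]. For the quadratic cost, Theorem 1.2(i) shows that the limit exists and equals the upper bound. Dimension two is treated in [2, 3] for $\mu=\nu$, and by Xu [26] for distinct distributions. Fluctuations on the flat torus are studied in [10, 11].

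Our proof uses several existing ideas. The coordinate $x+y$ is due to Minty [23] and was applied to optimal couplings in [22]. Stationary couplings and their construction by compactness come from [15, 16]. The idea of reserving a small fraction of the mass to repair a matching is borrowed from [13].

*Notations.* We write $|u|_G^2=u\cdot Gu$, and $|\lambda|$ for the mass of a measure. The transport cost for a cost function $c$ is $\mathscr T_c$, and $\mathscr T_G$ corresponds to $c=|z-z'|_G^2$. Transport costs are defined between measures of equal mass and are subadditive under sums. A *partial plan* of $(\alpha,\alpha')$ is a nonnegative measure $\pi$ whose marginals satisfy $\pi_1\le\alpha$ and $\pi_2\le\alpha'$. Optimizers are chosen measurably.

## 2. The Bregman manifold of a nonsmooth generator

We record two local expansions of $\mathbf B$, several expressions for the limit in Theorem 1.1, and the relation with $\mathscr W_2$.

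### 2.1. Local structure

By Minty's theorem, $p\mapsto z_p=x_p+y_p$ is a bijection from $\mathcal M$ onto $\mathbb R^d$. The components $x(z)$ and $y(z)$ of its inverse are $1$-Lipschitz. Moreover, $x=D\Phi$, where
$$\Phi(z)=\big(\Omega+\tfrac12|\cdot|^2\big)^*(z)=\Omega^*(y(z))+\tfrac12|x(z)|^2 .$$
At almost every $z$, the derivative $S=Dx(z)$ exists, is symmetric, and satisfies $0\le S\le I$.

**Lemma 2.1 (Minty coordinates).** *Let $c(z_p,z_q)=2\mathbf B(p,q)$. Then $c$ is continuous, and*
$$0\le c(z,z')\le\Lambda|z-z'|^2\tag{2.1}$$
*with $\Lambda=\frac12$. Wherever $S$ exists, the matrix $G(z)=S(I-S)$ satisfies*
$$c(z+a,z+b)=|a-b|^2_{G(z)}+o(|a|^2+|b|^2).\tag{2.2}$$

*Proof.* We have $\mathbf B\ge0$ and
$$\mathbf B(p,q)+\mathbf B(q,p)=(x_p-x_q)\cdot(y_p-y_q)\le\tfrac14|z_p-z_q|^2,$$
which gives (2.1). The formula for $\Phi$ and the Fenchel-Young equality give
$$\mathbf B(p,q)=\Phi(z_q)-\Phi(z_p)-D\Phi(z_p)\cdot(z_q-z_p)-\tfrac12|x_p-x_q|^2 .$$
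Continuity follows. Expanding $D\Phi$ at $z$ gives (2.2) with $G=S-S^2$. ∎

There is a corresponding expansion in primal coordinates. Alexandrov's theorem [25, Theorem 14.25] gives, at almost every interior point $x$ of $\operatorname{dom}\Omega$, a second order expansion of $\Omega$ and a first order expansion of $\partial\Omega$. With $H=D^2\Omega(x)$, these imply
$$2\big[\Omega(x+a)+\Omega^*(y)-(x+a)\cdot y\big]=|a-b|_H^2+o(|a|^2+|b|^2),\tag{2.3}$$
uniformly in $y\in\partial\Omega(x+b)$.

### 2.2. The volume functional

Let $\gamma\in\mathcal P(\mathcal M)$, and define $f,g$ from $\gamma^{\mathcal X},\gamma^{\mathcal Y}$ as in the introduction. Let $m$ be the law of $z$ under $\gamma$, and let $h$ be the density of its absolutely continuous part.

**Lemma 2.2 (Coordinate representations).** *The quantity $\mathcal A(\gamma)=\int\rho^{1-2/d}d\mathrm{vol}$ satisfies*
$$\mathcal A(\gamma)=\int(\det H)^{1/d}f^{1-2/d}dx=\int(\det G)^{1/d}h^{1-2/d}dz=\int\big(f(x)g(y)\big)^{-1/d}d\gamma .$$
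*It is finite under (A) or (B).*

*Proof.* The first equality holds because $\rho=f/\sqrt{\det H}$ where $\det H>0$.

Let $Z$ be the set where $S$ exists and is invertible. The fibers of $z\mapsto x(z)$ are the convex sets $x+\partial\Omega(x)$. A fiber meeting $Z$ is therefore a single point, so $x(\cdot)$ is injective on $Z$. By the area formula, $x(Z^c)$ is Lebesgue null. Hence $x(Z)$ agrees with the interior of $\operatorname{dom}\Omega$ up to a null set.

Lipschitz maps send null sets to null sets. Thus $x(\cdot)$ sends $h\mathbf 1_Z\,dz$ to the absolutely continuous part of $\gamma^{\mathcal X}$, and the rest of $m$ to the singular part. The same reasoning applies to $y(\cdot)$. Consequently,
$$f(x(z))=\frac{h(z)}{\det S},\qquad g(y(z))=\frac{h(z)}{\det(I-S)}\qquad h\,dz\text{-a.e.},$$
where division by zero gives $+\infty$. Both functions are infinite a.e. for the singular part of $m$. This proves the last equality.

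For a.e. $z\in Z$, the point $x(z)$ is an Alexandrov point, and the chain rule gives $HS=I-S$. The substitution $dx=\det S\,dz$ now proves the middle equality.

Under either assumption, $m$ has a finite moment of some order $\kappa>2d/(d-2)$. Since $G$ is bounded, finiteness follows from
$$\int h^{1-2/d}\le\Big(\int(1+|z|)^\kappa h\Big)^{1-2/d}\Big(\int(1+|z|)^{-\kappa(d-2)/2}\Big)^{2/d}<\infty.\qquad∎$$

### 2.3. Comparison with the Euclidean $2$-Wasserstein distance

Fixing one argument in (2.1) shows that
$$|\varphi(x_p)|+|\psi(y_p)|\le C(1+|z_p|^2),\qquad p\in\mathcal M.\tag{2.4}$$
Also, $2\mathbf B(p,q)=|x_p-y_q|^2-\varphi(x_p)-\psi(y_q)$. Let $\alpha,\alpha'\in\mathcal P(\mathcal M)$ have finite second moments. By gluing, every coupling of $\alpha^{\mathcal X}$ and $\alpha'^{\mathcal Y}$ lifts to a coupling of $\alpha$ and $\alpha'$. The identity of [19, Section 2.2] therefore persists:
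$$\mathscr W_2^2(\alpha^{\mathcal X},\alpha'^{\mathcal Y})=2\mathscr B(\alpha,\alpha')+\int\varphi\,d\alpha^{\mathcal X}+\int\psi\,d\alpha'^{\mathcal Y}.\tag{2.5}$$

## 3. The flat problem

From now on $d\ge3$. We first show how to complete a partial plan cheaply, and then use this to identify the local constant.

### 3.1. Completing a partial plan

Let $U$ be a bounded connected Lipschitz domain. Let $m\in\mathcal P(U)$ have a density bounded above and away from zero. Constants in this subsection depend only on $U$ and these bounds.

For $0<r\le1$, let $J_r$ be the Markov kernel sending $z\in\overline U$ to the uniform distribution on $B(z,r)\cap U$. This set has volume comparable to $r^d$. Hence $J_rm$ has a density bounded above and below, uniformly in $r$. Let $\|\cdot\|_{-1}$ be the norm dual to $H^1(U)$. The Sobolev inequality gives
$$\|J_r\delta_z\|_{-1}^2\le Cr^{2-d}.\tag{3.1}$$

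We use the following form of Peyre's inequality [24]. If $\lambda,\lambda'$ have equal mass and nonnegative densities in $L^2(U)$, and $\lambda\ge\eta\,dz$ on $U$, then
$$\mathscr W_2^2(\lambda,\lambda')\le C\eta^{-1}\|\lambda-\lambda'\|_{-1}^2.\tag{3.2}$$
Indeed, the Neumann problem supplies a flux $j$ for the path $(1-t)\lambda+t\lambda'$ with $\|j\|_{L^2}\le C\|\lambda-\lambda'\|_{-1}$. The speed of this path is at most $(\eta(1-t))^{-1/2}\|j\|_{L^2}$.

Take $r=n^{-1/d}$. Then $\mathscr W_2(m_n,m)\le2r+C\|J_r(m_n-m)\|_{-1}$. An average of $n$ independent centered Hilbert-valued variables of norm at most $b$ has fourth moment at most $3b^4/n^2$. With (3.1), we recover the familiar bound
$$\mathbb E\,\mathscr W_2^4(m_n,m)\le Cn^{-4/d}.\tag{3.3}$$

**Lemma 3.1 (Completion).** *Let $c$ be a continuous cost on $\overline U$ satisfying (2.1). Let $\pi$ be a partial plan of $\alpha,\alpha'\in\mathcal P(\overline U)$, with defect $\sigma=(\alpha-\pi_1)-(\alpha'-\pi_2)$. For $\eta,r\in(0,1]$,*
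$$\mathscr T_c(\alpha,\alpha')\le\int c\,d\pi+C\Lambda\Big[\eta\mathscr W_2^2(\alpha,m)+\eta\mathscr W_2^2(\alpha',m)+r^2(1-|\pi|)+\eta^{-1}\|J_r\sigma\|_{-1}^2\Big].$$

*Proof.* Use the plan $(1-\eta)\pi$. It remains to transport $\lambda=\eta\alpha+(1-\eta)(\alpha-\pi_1)$ to its counterpart $\lambda'$. Set
$$\tilde\lambda=\eta m+(1-\eta)J_r(\alpha-\pi_1),$$
and define $\tilde\lambda'$ likewise. Subadditivity gives
$$\mathscr W_2^2(\lambda,\tilde\lambda)\le\eta\mathscr W_2^2(\alpha,m)+r^2(1-|\pi|),$$
and similarly for $\lambda'$. We have $\tilde\lambda\ge\eta m$ and $\tilde\lambda-\tilde\lambda'=(1-\eta)J_r\sigma$. The result follows from (3.2), the triangle inequality and $\mathscr T_c\le\Lambda\mathscr W_2^2$. ∎

### 3.2. Stationary couplings and two cell problems

Let $\xi$ be a Poisson process of intensity $h$ on $\mathbb R^d$. If $\theta>0$, let $\zeta$ be $\theta$ times an independent Poisson process of intensity $h/\theta$. If $\theta=0$, let $\zeta=h\,dz$. The law $\mathbb P$ of $\omega=(\xi,\zeta)$ lives on the Polish space of pairs of locally finite measures.

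Suppose first that $h=1$. A *stationary partial plan* assigns measurably to $\omega$ a partial plan $\pi^\omega$ of $(\xi,\zeta)$, in such a way that
$$M=\mathbb P(d\omega)\,\pi^\omega(dz,dz')$$
is invariant under simultaneous translations of $\omega,z,z'$. The measure $\mathbb E\pi$ is then the image of $dz\otimes\tau(du)$ under $(z,u)\mapsto(z,z+u)$, for a *displacement law* $\tau$ with $|\tau|\le1$. If $\pi^\omega$ couples $\xi$ and $\zeta$ almost surely, we call it a *stationary coupling*. Define
$$\beta=\inf\Big\{\int|u|^2d\tau:\ \pi\text{ is a stationary coupling}\Big\}.$$
Linear maps of determinant one preserve $\mathbb P$. For $G>0$, the same infimum with $|u|_G^2$ is therefore $\beta(\det G)^{1/d}$.

For finite measures $\lambda,\lambda'$ on a cube, set
$$N_G(\lambda,\lambda')=\min(|\lambda|,|\lambda'|)\ \mathscr T_G\Big(\frac\lambda{|\lambda|},\frac{\lambda'}{|\lambda'|}\Big),\qquad P_{G,K}(\lambda,\lambda')=\max_\pi\int\big(K-|z-z'|_G^2\big)d\pi .$$
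The maximum is over partial plans, and $N_G=0$ if either measure vanishes. Evaluating these on the restrictions of $\xi,\zeta$ to $[0,L]^d$, for general $h\ge0$, define
$$u_L(G,h)=L^{-d}\,\mathbb EN_G,\qquad v_{K,L}(G,h)=Kh-L^{-d}\,\mathbb EP_{G,K}\ge0 .$$
Thus $u_L$ is the cost per volume of matching all the common mass. In $v_{K,L}$, mass may be left unmatched at price $K$.

**Proposition 3.2 (The two cell problems agree).** *We have $0<\beta<\infty$. Write $b(G,h)=\beta(\det G)^{1/d}h^{1-2/d}$.*

*(i) If $G>0$ and $h>0$, then $\liminf_{K\to\infty}\inf_{L>0}v_{K,L}(G,h)\ge b(G,h)$.*

*(ii) If $G\ge0$ and $h\ge0$, then $u_L(G,h)\le C_d\|G\|h^{1-2/d}$ for all $L>0$, and $\limsup_{L\to\infty}u_L(G,h)\le b(G,h)$.*

*Proof.* The case $h=0$ is trivial, and a dilation reduces the others to $h=1$. Replacing $G$ by $G+\varepsilon I$ in (ii), we may assume $G>0$.

*Step 1: a priori bounds.* Condition on the numbers of points, and compare both normalized measures with the uniform distribution on the cube. By (3.3) and Jensen's inequality,
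$$\mathbb EN_G\le C\|G\|L^d\quad(L>0),\qquad \mathbb EN_G^2\le C\|G\|^2L^{2d}\quad(L\ge1).\tag{3.4}$$
The masses of $\xi$ and $\zeta$ in the cube differ by $O(L^{d/2})$ in mean. Hence $v_{K,L}\le u_L+CKL^{-d/2}$, and $\inf_Lv_{K,L}\le C\|G\|$. Part (i) will therefore imply $\beta<\infty$. Since $\xi$ and $\zeta$ are independent, $\beta\ge\mathbb E\operatorname{dist}(0,\operatorname{supp}\xi)^2>0$.

*Step 2: proof of (i).* Suppose $K_k\to\infty$ and $v_{K_k,L_k}\to v<\infty$. Use a maximizer for $P_{G,K_k}$ in every cube of the grid $a+L_k\mathbb Z^d$, and average over $a\in[0,L_k)^d$. This gives a stationary partial plan whose displacement law satisfies
$$\int|u|_G^2\,d\tau_k+K_k(1-|\tau_k|)=v_{K_k,L_k}.$$
In particular, $|\tau_k|\to1$ and the second moments of $\tau_k$ are bounded.

Let $M_k$ be the associated invariant measures. Their $(\omega,z)$-marginals are dominated by $\mathbb P(d\omega)\xi(dz)$, and their $(\omega,z')$-marginals by $\mathbb P(d\omega)\zeta(dz')$. In both cases the missing mass per unit volume is $1-|\tau_k|$.

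These dominations and the second moment bound show that the finite measures $(e^{-|z|}+e^{-|z'|})M_k$ are tight. Let $(e^{-|z|}+e^{-|z'|})M$ be a subsequential weak limit. Integrals against $M_k$ then converge for every bounded continuous function supported in a set where $z$ is bounded, or where $z'$ is bounded.

It follows that $M$ is invariant and that its two marginals are exactly $\mathbb P(d\omega)\xi(dz)$ and $\mathbb P(d\omega)\zeta(dz')$. Disintegrating $M$ over $\omega$ gives a stationary coupling. By lower semicontinuity its cost is at most $v$. Thus $v\ge b(G,1)$.

*Step 3: removing the mean flux.* Let $\pi$ be a stationary coupling with finite cost $e=\int|u|_G^2d\tau$. Average it with the coupling obtained by reflecting $\omega,z,z'$ through the origin. This preserves the cost and gives $\int u\,d\tau=0$. We claim that, for $F\in C_c(\mathbb R^d;\mathbb R^d)$,
$$L^{-d}\int F(z/L)\cdot(z'-z)\,d\pi\longrightarrow0\quad\text{in }L^1.\tag{3.5}$$

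For $j\in\mathbb Z^d$, let $V_j=\int_{z\in j+[0,1)^d}(z'-z)\,d\pi$. By uniform continuity, we may replace the left side of (3.5) by $L^{-d}\sum_jF(j/L)\cdot V_j$. The $V_j$ are almost surely the translates of one centered integrable function of $\omega$. Approximate that function in $L^1$ by a bounded centered function depending only on a bounded window. For the approximation, Poisson independence shows that the sum has variance $O(L^{-d})$. This proves (3.5).

*Step 4: cutting off.* Put $r=1/L$ and $U=(0,1)^d$. Let $\xi^r,\zeta^r,\pi^r$ be obtained by multiplying positions by $r$ and masses by $r^d$. Write
$$\xi^r|_U=a\alpha,\qquad\zeta^r|_U=a'\alpha',$$
where $\alpha,\alpha'$ are probability measures. Then
$$L^{-d}N_G=r^{-2}\min(a,a')\,\mathscr T_G(\alpha,\alpha').$$
Both $a-1$ and $a'-1$ are $O_{\mathbb P}(r^{d/2})$, which is $o_{\mathbb P}(r)$ because $d\ge3$.

Fix $\delta\in(0,\frac12)$ and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1-\delta$ and $\int_U(1-\chi)\le2\delta$. Define
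$$\pi_\chi=\min(\chi(z),\chi(z'))\,\pi^r .$$
Its marginals are $\chi\xi^r-w_1$ and $\chi\zeta^r-w_2$. Here $w_1$ is the first marginal of $(\chi(z)-\chi(z'))_+\pi^r$, and $w_2$ is the second marginal of $(\chi(z')-\chi(z))_+\pi^r$.

The event $\mathcal E=\{|a-1|\le\delta,\ |a'-1|\le\delta\}$ has probability tending to one. On it, $\pi_\chi$ is a partial plan of $(\alpha,\alpha')$. We have $\mathbb E|w_i|=O(r)$, and
$$\mathbb E\int|z-z'|_G^2\,d\pi_\chi\le er^2,\qquad1-|\pi_\chi|\le2\delta+o_{\mathbb P}(1).\tag{3.6}$$
The defect of $\pi_\chi$ is
$$\sigma=\sigma_0+(1-a)\alpha-(1-a')\alpha'+w_1-w_2,\qquad\sigma_0=(1-\chi)(\xi^r-\zeta^r)|_U .$$
The variance formula for Poisson integrals and (3.1) give
$$\mathbb E\|J_r\sigma_0\|_{-1}^2=(1+\theta)r^d\int_U(1-\chi)^2\|J_r\delta_z\|_{-1}^2\,dz\le C\delta r^2,\tag{3.7}$$
with $C$ independent of $\chi$. The same formula shows that $\|J_r\alpha\|_{-1}$ and $\|J_r\alpha'\|_{-1}$ are $O_{\mathbb P}(1)$. The two normalization terms in $\sigma$ therefore contribute $o_{\mathbb P}(r)$ to $\|J_r\sigma\|_{-1}$.

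*Step 5: the flux defect is negligible.* We prove that
$$\|J_r(w_1-w_2)\|_{-1}=o_{\mathbb P}(r).\tag{3.8}$$
For $z_0\in U$,
$$r^{-1}J_rw_1(z_0)\le C_\chi\int_{|z-Lz_0|\le1}|z-z'|\,d\pi .$$
By Cauchy-Schwarz, this integral is at most the square root of the mass of $\xi$ in the ball times the square root of $\int_{|z-Lz_0|\le1}|z-z'|^2d\pi$. The mass has moments of every order, and the latter integral has finite mean. Hölder's inequality therefore gives a finite $s$-th moment for every $s<2$, independent of $z_0$ and $L$. The same applies to $w_2$, with $z'$ and $\zeta$.

Fix $s\in(2d/(d+2),2)$. We have shown that $r^{-1}J_r(w_1-w_2)$ is bounded in $L^s(U)$ in probability.

Now let $\phi\in C_c^\infty(\mathbb R^d)$. Taylor's formula gives
$$\int\phi\,J_r(w_1-w_2)=-\int\phi(z)D\chi(z)\cdot(z'-z)\,d\pi^r+R,$$
where
$$|R|\le C_{\phi,\chi}\Big(r|w_1|+r|w_2|+\int_{z\in U\text{ or }z'\in U}|z-z'|^2\,d\pi^r\Big).$$
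Thus $\mathbb E|R|=O(r^2)$. The main term is $o(r)$ in $L^1$ by (3.5).

The conjugate exponent $s'$ is less than $2d/(d-2)$. By Rellich's theorem, the unit ball of $H^1(U)$ has, for every $\varepsilon>0$, a finite $\varepsilon$-net in $L^{s'}(U)$ consisting of smooth functions. The convergence for each member of the net, together with the $L^s$ bound, proves (3.8).

*Step 6: proof of (ii).* Apply Lemma 3.1 on $\mathcal E$, with $m$ uniform on $U$. By (3.3) and (3.6)–(3.8), there are random variables $R_L\ge0$ such that
$$(L^{-d}N_G-R_L)_+\to0\ \text{ in probability},\qquad\mathbb ER_L\le(1+\delta)\big[e+C\|G\|(\eta+\delta+\delta/\eta)\big].$$
By (3.4), the positive part is uniformly integrable, so its mean tends to zero. Take $\delta=\eta^2$ and let $\eta\downarrow0$. This gives $\limsup_Lu_L\le e$. Taking the infimum over $\pi$ completes the proof. ∎

## 4. Proof of the volume law

Let $X_n$ denote $2n^{2/d}$ times the divergence in Theorem 1.1, with its arguments in either order. We prove a lower bound in probability and a matching upper bound in expectation.

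### 4.1. Blow-up

Fix $L\ge1$, and put $r=n^{-1/d}$ and $\ell=Lr$. Let $m\in\mathcal P(\mathbb R^d)$ have absolutely continuous part $h\,dz$, and set $\alpha=m_n$, $\alpha'=m'_{n'}$. Let $Q_n(z)$ be the cube containing $z$ in a grid of side $\ell$. Map it to $[0,L)^d$ by a translation and a dilation. Denote by $\xi_n,\zeta_n$ the images of the restrictions of $n\alpha,n\alpha'$.

**Lemma 4.1 (Local Poisson limit).** *For Lebesgue-a.e. $z$, the mean measures of $\xi_n$ and $\zeta_n$ converge in total variation to $h(z)$ times Lebesgue measure on $[0,L]^d$. For all $G\ge0$ and $K>0$,*
$$\limsup_nL^{-d}\,\mathbb EN_G(\xi_n,\zeta_n)\le u_L(G,h(z)),$$
$$\limsup_nL^{-d}\,\mathbb EP_{G,K}(\xi_n,\zeta_n)\le Kh(z)-v_{K,L}(G,h(z)).$$

*Proof.* The first assertion holds at every Lebesgue point of $h$ where the singular part of $m$ has density zero. The Poisson limit theorem then shows that $(\xi_n,\zeta_n)$ converges in law, for the weak topology, to the restriction of $(\xi,\zeta)$ with intensity $h(z)$. When $\theta=0$, the convergence of $\zeta_n$ follows instead from $\operatorname{Var}\int F\,d\zeta_n=O(n/n')$ for bounded $F$.

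The functional $N_G$ is weakly continuous. The functional $P_{G,K}$ is upper semicontinuous, since limits of partial plans are partial plans. Both are bounded by a constant times $|\xi_n|$, which is bounded in $L^2$. The two inequalities follow. ∎

### 4.2. The lower bound

**Proposition 4.2 (Lower bound).** *For every $d\ge3$, every $\gamma\in\mathcal P(\mathcal M)$ and every $t<\beta\mathcal A(\gamma)$, we have $\mathbb E(t-X_n)_+\to0$.*

*Proof.* Let $Y_n\le X_n$ be the optimal cost obtained by replacing $2\mathbf B/r^2$ with $c_n=\min(2\mathbf B/r^2,K)$. Changing one sample point changes $Y_n$ by at most $K/n$ or $K/n'$, according to its sample. The Efron-Stein inequality gives $\operatorname{Var}Y_n\le K^2/n$. It therefore suffices to show that $\liminf_n\mathbb EY_n>t$ for some $K$.

We work in primal coordinates and apply Lemma 4.1 to $\gamma^{\mathcal X}$. Let $\pi$ attain $Y_n$. Then
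$$\mathbb EY_n=\int F_n(x)\,dx,\qquad F_n(x)=nL^{-d}\,\mathbb E\int_{x_q\in Q_n(x)}c_n(p,q)\,d\pi\ge0 .$$

Fix $x$ at which Lemma 4.1 and (2.3) hold, with $f(x)>0$ and $H>0$. Write $Q=Q_n(x)$ and $R=(2K/\lambda_{\min}(H))^{1/2}$. Let $Q^\circ$ consist of the points of $Q$ at distance at least $Rr$ from its boundary.

Suppose $x_q\in Q^\circ$. The function
$$x'\mapsto2r^{-2}\big[\Omega(x')+\Omega^*(y_q)-x'\cdot y_q\big]$$
is convex and vanishes at $x_q$. By (2.3), it is at least $2K-o(1)$ on $\partial Q$, uniformly in $q$. Hence, for large $n$, we have $c_n(p,q)=K$ whenever $x_p\notin Q$. When $x_p\in Q$, (2.3) gives
$$c_n(p,q)\ge K-\big(K-r^{-2}|x_p-x_q|_H^2\big)_+-o(1).$$

Any restriction of $n\pi$ to pairs with $x_p,x_q\in Q$ induces a partial plan between $\xi_n$ and $\zeta_n$. The integral of the positive part above is thus at most $P_{H,K}(\xi_n,\zeta_n)$. Keeping only pairs with $x_q\in Q^\circ$, Lemma 4.1 yields
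$$\liminf_nF_n(x)\ge v_{K,L}(H,f(x))-Kf(x)\big[1-(1-2R/L)_+^d\big].$$
This holds for either order of the samples, because $P_{H,K}$ is symmetric and the two mean measures coincide.

Since $F_n\ge0$, we may replace the right side by its positive part. Apply Fatou's lemma first as $n\to\infty$ and then as $L\to\infty$ through the integers. We obtain
$$\liminf_n\mathbb EY_n\ge\int_{\{f>0,\ \det H>0\}}\liminf_{L\to\infty}v_{K,L}(H,f)\,dx .$$
By Fatou's lemma, Proposition 3.2(i) and Lemma 2.2, the lower limit of the right side as $K\to\infty$ is at least $\beta\mathcal A(\gamma)$. ∎

### 4.3. The upper bound

**Proposition 4.3 (Upper bound).** *Under (A) or (B), $\limsup_n\mathbb EX_n\le\beta\mathcal A(\gamma)$.*

*Proof.* Under (A), use Minty coordinates, with $m,h,G$ as in Section 2. Under (B), use the coordinate $z=x$, and take $m=\gamma^{\mathcal X}$, $h=f$, $G=H$.

In both cases $X_n=r^{-2}\mathscr T_c(\alpha,\alpha')$, where $\alpha=m_n$, $\alpha'=m'_{n'}$, and $c$ is $2\mathbf B$ or its transpose. This cost satisfies (2.1) and (2.2). Under (B), these follow on $U$ from $\mathbf B(p,q)\le(x_p-x_q)\cdot(y_p-y_q)$ and from (2.3). In both cases $G$ is bounded and
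$$\beta\mathcal A(\gamma)=\int b(G,h)\,dz .$$

*Step 1: local plans.* For a Borel set $Q$, let $\alpha_Q,\alpha'_Q,m_Q$ be the normalized restrictions. Let $\pi_Q$ be $\min(\alpha(Q),\alpha'(Q))$ times a $c$-optimal coupling of $\alpha_Q$ and $\alpha'_Q$, and set $s_Q=\alpha(Q)-\alpha'(Q)$.

Under (A) we use [9, Theorem 1]. It states that, for $d\ge5$, $\kappa>2d/(d-2)$ and any $\lambda\in\mathcal P(\mathbb R^d)$,
$$\mathbb E\,\mathscr W_2^2(\lambda_N,\lambda)\le C_{d,\kappa}\Big(\int|z|^\kappa d\lambda\Big)^{2/\kappa}N^{-2/d}.$$
Condition on the counts in $Q$, compare both restrictions with $m_Q$, and apply Jensen's inequality. For any $z_0$, this gives
$$\mathbb E\int c\,d\pi_Q\le Cr^2\,m(Q)^{1-2/d}\Big(\int|z-z_0|^\kappa dm_Q\Big)^{2/\kappa}.\tag{4.1}$$

Fix $E=[-R,R)^d$, containing $\overline U$ in case (B). Divide $E$ into cells $Q$ by a grid of side $\ell$ anchored at its corner, and put $\pi=\sum_Q\pi_Q$. On each grid cube meeting $E$, let $F_n$ equal $r^{-2}\ell^{-d}\,\mathbb E\int c\,d\pi_Q$. Set $F_n=0$ elsewhere. By (2.2) and Lemma 4.1,
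$$\limsup_nF_n\le\mathbf 1_E\,u_L(G,h)\quad\text{a.e.}$$

The functions $F_n$ are supported in a fixed bounded set and are uniformly integrable. Indeed, under (B) they are bounded by $CL^2$. Under (A), (4.1) gives $F_n\le C(m(Q)/\ell^d)^{1-2/d}$, so they are bounded in $L^{d/(d-2)}$. Therefore
$$\limsup_nr^{-2}\,\mathbb E\int c\,d\pi\le I_L:=\int_Eu_L(G,h)\,dz .$$
Proposition 3.2(ii) and the reverse Fatou lemma give
$$\limsup_{L\to\infty}I_L\le\beta\mathcal A(\gamma).\tag{4.2}$$

It remains to transport the unmatched mass. For any $k$ disjoint sets $Q$, Cauchy-Schwarz gives
$$\mathbb E\sum_Q|s_Q|\le2\sqrt{k/n}.\tag{4.3}$$

*Step 2: completion under (A).* Consider the nested grids of side $2^j\ell$, stopping when one cube contains $E$. At each successive level, match as much of the remaining mass as possible inside each cell.

After level $j$, the mass remaining in a cell $Q$ is $|s_Q|$. Mass matched at level $j+1$ costs at most $C(2^j\ell)^2$ per unit. By (4.3), the total expected cost is at most
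$$C_R\,n^{-1/2}\sum_{j\ge0}(2^j\ell)^{2-d/2}\le C_R\,L^{2-d/2}r^2 .$$
The sum converges because $d\ge5$.

Outside $E$, use $\pi_{E^c}$. Since $1-2/d-2/\kappa>0$, (4.1) bounds its expected cost by $Cr^2(\int_{E^c}|z|^\kappa dm)^{2/\kappa}$.

Two measures of mass $|s_E|$ now remain. One is carried by $E$, and the other is a multiple of $\alpha_{E^c}$ or $\alpha'_{E^c}$. Couple them arbitrarily. Conditioning on the counts and using second moments, the expected cost is at most $C_R\,\mathbb E|s_E|=O(n^{-1/2})=o(r^2)$. Altogether,
$$\limsup_n\mathbb EX_n\le I_L+C_RL^{2-d/2}+C\Big(\int_{E^c}|z|^\kappa dm\Big)^{2/\kappa}.$$
Let $L\to\infty$ using (4.2), and then let $R\to\infty$.

*Step 3: completion under (B).* We apply Lemma 3.1 to $\pi$. By (4.3), $\mathbb E(1-|\pi|)\le CL^{-d/2}$. The restriction $\sigma_Q$ of the defect to a cell is $s_Q\alpha_Q$ if $s_Q>0$, and $s_Q\alpha'_Q$ if $s_Q<0$.

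We may regard the cells as full cubes, since there is no mass outside $E$. Extend a test function $\phi\in H^1(U)$ boundedly to $H^1(\mathbb R^d)$, and let $\phi_Q$ be its mean on $Q$. Then
$$\int\phi\,J_r\sigma=\sum_Qs_Q\phi_Q+\sum_Q\int(\phi-\phi_Q)\,J_r\sigma_Q .$$
Each $J_r\sigma_Q$ is supported in the tripled cube $3Q$. The Poincaré inequality on these cubes, which have bounded overlap, gives
$$\|J_r\sigma\|_{-1}^2\le C\Big\|\sum_Qs_Q\,\ell^{-d}\mathbf 1_Q\Big\|_{H^{-1}(\mathbb R^d)}^2+C\ell^2\sum_Q\|J_r\sigma_Q\|_{L^2}^2.\tag{4.4}$$
The first sum is a difference of centered empirical means of vectors whose squared norms are at most $C\ell^{2-d}$, by the Sobolev inequality. Its expected squared norm is at most $C\ell^{2-d}/n$.

For the second sum, use
$$\|J_r\alpha_Q\|_{L^2}^2\le Cr^{-d}\,(\alpha_Q\otimes\alpha_Q)\{|z-z'|\le2r\}.$$
Condition on the counts and separate equal from distinct sample indices. As $h$ is bounded, the conditional mean is at most $C(\alpha(Q)^{-1}+m(Q)^{-1})$. The analogous bound holds for $\alpha'$ because $n'\ge n$.

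For $a,a'\ge0$ not both zero and $t>0$,
$$\frac{(a-a')^2}{\max(a,a')}\le4(\sqrt a-\sqrt{a'})^2\le\frac{8\big[(a-t)^2+(a'-t)^2\big]}{t}.$$
Taking $t=m(Q)$, we obtain
$$\mathbb E\|J_r\sigma_Q\|_{L^2}^2\le C\,\mathbb E\Big[\frac{s_Q^2}{\max(\alpha(Q),\alpha'(Q))}+\frac{s_Q^2}{m(Q)}\Big]\le\frac Cn,$$
where terms with $s_Q=0$ are zero. There are at most $C\ell^{-d}$ cells, so (4.4) gives
$$\mathbb E\|J_r\sigma\|_{-1}^2\le C\ell^{2-d}/n=CL^{2-d}r^2 .$$
Lemma 3.1 and (3.3) now imply
$$\limsup_n\mathbb EX_n\le I_L+C\big(\eta+L^{-d/2}+\eta^{-1}L^{2-d}\big).$$
Let $L\to\infty$ using (4.2), and then let $\eta\downarrow0$. ∎

*Proof of Theorem 1.1.* The number $t=\beta\mathcal A(\gamma)$ is finite by Lemma 2.2, and
$$\mathbb E|X_n-t|=\mathbb EX_n-t+2\,\mathbb E(t-X_n)_+ .$$
Proposition 4.2, applied to numbers increasing to $t$, shows that the last term tends to zero. Proposition 4.3 completes the proof. ∎

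## 5. Applications

### 5.1. The plug-in estimator

*Proof of Theorem 1.2.* We may realize the samples as $\mu_n=\gamma_n^{\mathcal X}$ and $\nu_{n'}=(\gamma'_{n'})^{\mathcal Y}$. Apply (2.5) to $(\gamma_n,\gamma'_{n'})$ and to $(\gamma,\gamma)$, and subtract:
$$\Delta_n=\mathcal L_n+2\mathscr B(\gamma_n,\gamma'_{n'}),\qquad\mathcal L_n=\int\varphi\,d(\mu_n-\mu)+\int\psi\,d(\nu_{n'}-\nu).$$
Lemma 2.2 gives $\mathcal A(\gamma)=A(\mu,\nu)$. Theorem 1.1 therefore yields (1.1) under either assumption. Exchanging $x$ and $y$ replaces $\Omega$ by $\Omega^*$ and interchanges the arguments of $\mathscr B$, which that theorem allows.

Under (A), (2.4) shows that $\varphi\in L^s(\mu)$ and $\psi\in L^s(\nu)$ for $s=\min(\kappa/2,2)>d/(d-2)$. The Marcinkiewicz-Zygmund inequality gives
$$\mathbb E|\mathcal L_n|\le Cn^{1/s-1}=o(n^{-2/d}).$$
This proves (i). Under (B), the potentials are bounded on the supports. The central limit theorem for $\mathcal L_n$ then gives the limit law for $d=4$. ∎

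**Corollary 5.1 (When the rate is attained).** *Under the assumptions of Theorem 1.2(i):*

1. *If both distributions are absolutely continuous, then $\mathbb E|\Delta_n|$ is of exact order $n^{-2/d}$.*
2. *If either is singular, then $\mathbb E|\Delta_n|=o(n^{-2/d})$.*
3. *In all cases, $A(\mu,\nu)^2\le A(\mu,\mu)A(\nu,\nu)$.*

*Proof.* The integrand defining $A$ is positive $\gamma$-a.e. in the first case, and zero $\gamma$-a.e. in the second. The third assertion is Cauchy-Schwarz. ∎

The same argument covers the divergence between distinct distributions $\gamma^0,\gamma^1\in\mathcal P(\mathcal M)$ satisfying (A). By (2.5), Theorem 1.2(i) and the bound on linear terms above, independent samples satisfy
$$n^{2/d}\big[\mathscr B(\gamma^0_n,\gamma^1_{n'})-\mathscr B(\gamma^0,\gamma^1)\big]\longrightarrow\tfrac\beta2\,A\big((\gamma^0)^{\mathcal X},(\gamma^1)^{\mathcal Y}\big)\quad\text{in }L^1 .$$

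**Remark 5.2 (The assumptions).** The moment threshold in (A) cannot be lowered. If $\mu=\nu$ has density proportional to $(1+|x|)^{-d^2/(d-2)}$, then all moments of order less than $2d/(d-2)$ are finite, but $A=\infty$.

Nor does (A) suffice when its dimension restriction is dropped. Let $\mu=\nu$ be uniform on two unit cubes at distance $R$. The imbalance between the cubes gives $\mathbb E\Delta_n\ge cR^2n^{-1/2}$, whereas $A$ does not depend on $R$. For large $R$, the volume law therefore fails in dimensions three and four.

### 5.2. Bias correction

Since the leading error is a constant times a known power of $n$, Richardson extrapolation removes it without estimating $\beta$ or $A$. Suppose the finite sample sizes are even. Let $\widehat W_n=\mathscr W_2^2(\mu_n,\nu_{n'})$. Let $\overline W_n$ be the average of this statistic computed from the first halves and from the second halves of the samples. Define
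$$\widetilde W_n=\frac{2^{2/d}\,\widehat W_n-\overline W_n}{2^{2/d}-1}.$$

**Corollary 5.3 (Corrected estimator).** *For each fixed pair satisfying the assumptions of Theorem 1.2(i),*
$$\mathbb E\big|\widetilde W_n-\mathscr W_2^2(\mu,\nu)\big|=o(n^{-2/d}).$$
*Under the assumptions of Theorem 1.2(ii) with $d=4$,*
$$\sqrt n\big(\widetilde W_n-\mathscr W_2^2(\mu,\nu)\big)\Longrightarrow\mathcal N\big(0,\operatorname{Var}_\mu\varphi+\theta\operatorname{Var}_\nu\psi\big).$$

*Proof.* Apply (1.1) to all three statistics. The linear terms of the two halves average to $\mathcal L_n$, and the terms of order $n^{-2/d}$ cancel. Hence $\widetilde W_n-\mathscr W_2^2(\mu,\nu)=\mathcal L_n+o_{L^1}(n^{-2/d})$. ∎

### 5.3. Examples

**Example 5.4 (Gaussian distributions).** Let $d\ge5$, and let $\mu,\nu$ be Gaussian with nonsingular covariances $\Sigma_0,\Sigma_1$. The optimal map is affine, and a Gaussian integral gives
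$$A(\mu,\nu)=2\pi\,(1-2/d)^{-d/2}\,(\det\Sigma_0\det\Sigma_1)^{1/(2d)} .$$
The leading error depends on the two distributions only through the product of these determinants.

**Example 5.5 (Jeffreys prior).** Let $d\ge5$ and $\Omega(x)=\log(1+\sum_{i=1}^de^{x^i})$. Then $\mathscr B$ is the transport KL-divergence on the simplex considered in [19]. The measure $\mathrm{vol}$ is the Fisher-Rao volume, with total mass $V=\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$.

Hölder's inequality gives $\mathcal A(\gamma)\le V^{2/d}$, with equality only for $\gamma=\mathrm{vol}/V$. This is the Jeffreys prior $\mathrm{Dir}(\frac12,\dots,\frac12)$. It satisfies (A), since its log-ratios have moments of every order. Among distributions satisfying (A), it is therefore the unique one with the largest limiting empirical divergence.

## 6. Conclusion and future directions

Under (A) or (B), the sampling error of the Bregman-Wasserstein divergence is determined by the volume of the Hessian metric. Under (A), the singular part of the Hessian contributes nothing to the leading term, which is why the result applies to arbitrary Brenier potentials. Several questions are left open.

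- *Low dimensions.* We have not removed the Lipschitz condition on the transport map for $d=3,4$, and our argument does not cover $d\le2$.
- *Rates.* The proof uses compactness and almost everywhere differentiation, so it gives no rate of convergence. Corollary 5.3 is pointwise in $(\mu,\nu)$ and is not a minimax statement.
- *The constant.* We characterize $\beta_d(\theta)$ by a variational problem but do not compute it.
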